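\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\usepackage[round]{natbib}
\def\X{\mathcal{X}} \def\K{\mathcal{K}} \def\F{\mathcal{F}}
\def\B{\mathcal{B}} \def\SS{\mathcal{S}} \def\E{\mathbb{E}}
\def\x{\mathbf{x}} \def\z{\mathbf{z}} \def\u{\mathbf{u}} \def\v{\mathbf{v}}
\def\w{\mathbf{w}} \def\g{\mathbf{g}} \def\G{\mathbf{G}} \def\e{\mathbf{e}}
\def\bt{\boldsymbol{\theta}} \def\bx{\boldsymbol{\xi}} \def\bp{\boldsymbol{\phi}}
\def\Reg{\mathrm{Reg}} \def\KL{\mathrm{KL}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}

\begin{document}
\title{Multi-Point Bandit Convex Optimization without Time Stamps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study bandit convex optimization in which the function values of each round come back after an unknown delay and carry no time stamp. Existing multi-point algorithms for this setting query each loss at $n+1$ points, where $n$ is the dimensionality, whereas two points are enough when time stamps are available. In this paper, we determine how many queries are needed if the values are reported with $b$ bits of precision. Specifically, we first show that three queries and $b=O(\log(nT))$ bits give $O(\sqrt{nT+D})$ regret for convex functions and $O((n+d)\log T)$ regret for strongly convex functions, where $D$ and $d$ are the total and the maximum delay over $T$ rounds. These rates were previously known only with time stamps. The idea is to write the round number into the position of the third query, and to use a learning rate that only counts the arrivals. Furthermore, we prove that the third query is necessary at this precision. With two queries, the minimax regrets for the two classes are $\min\{T,\sqrt{MT}\}$ and $\min\{T,M\}$ up to logarithmic factors, where $M=n+d+nd/b$.
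\end{abstract}

\section{Introduction}
Bandit convex optimization (BCO) with multi-point feedback models sequential decisions in which losses can be evaluated but not differentiated \citep{Agarwal10}. In round $t$, a player queries $q$ points $\z_{t,1},\dots,\z_{t,q}$ of a convex set $\X\subset\mathbb{R}^n$, and learns only the values of a convex loss $f_t$ at these points. The goal is to keep the regret
\[\Reg_T=\frac1q\sum_{t=1}^T\sum_{i=1}^qf_t(\z_{t,i})-\min_{\x\in\X}\sum_{t=1}^Tf_t(\x)\]
small. Two queries already give $O(\sqrt{nT})$ regret \citep{Shamir17}: the player draws a random direction, measures the difference of $f_t$ along it, and multiplies the direction by the difference to estimate the gradient.

When evaluations are performed by remote users or machines, their results come back late and out of order. If each result is labeled with its round, the delay has only an additive cost. \citet{Ryabchenko26} recently obtained regret bounds of $O(\sqrt{nT+D})$ for convex functions and $O((n+d)\log T)$ for strongly convex functions with two queries, where $D$ is the total delay and $d$ is the maximum delay. However, the labels may be unavailable, for example because the reports are anonymized. Then, the player does not know which direction a difference belongs to. For this reason, \citet{Li19} and \citet{Wan21} gave up the two-point estimator in this setting, and queried $n+1$ points along the coordinate axes, which also requires smooth losses. It has remained open whether a constant number of queries can attain the time-stamped rates without time stamps.

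In this paper, we show that three queries can. Our starting point is an idea that \citet{Wan21} introduced to exploit strong convexity under delays: the learning rate can be driven by the number of arrivals, so that an update needs only the count and the sum of the received gradients. Therefore, we are free to leave a report unidentified whenever its gradient estimate is negligible. We make every other report identify itself. To this end, we query the two ends of a short random segment, and the point that lies a fraction $t/T$ of the way between them. A convex function is almost affine on such a segment with high probability, so the ratio of the two observed differences reveals $t$. This needs no smoothness and no knowledge of the delays, and $O(\log(nT))$ bits of each value are enough.

Furthermore, we show that two queries cannot do the same. If the values are reported with $b$ bits after the binary point, the two-query problem is governed by
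\begin{equation}\label{eq:M}
M=n+d+\frac{nd}{b}.
\end{equation}
Up to logarithmic factors, its minimax regret is $\min\{T,\sqrt{MT}\}$ for convex functions and $\min\{T,M\}$ for strongly convex functions. So, at logarithmic precision, the dimensionality and the delay are multiplied with two queries and added with three. For example, if $n=d=T^{2/3}$, two queries suffer $\Omega(T)$ regret on convex functions, while three queries attain $O(T^{5/6})$. The reason is that an adversary can randomly rescale and shift each loss. A ratio of differences survives this operation, but a single difference keeps little more than its sign and its order of magnitude. Finally, we show that the precision cannot be left out of the question, because two queries attain the time-stamped rates if the values are exact real numbers.

\section{Related Work}
We group the earlier work by whether the feedback is delayed, and whether it carries a time stamp.

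\subsection{BCO without Delays}
\citet{Flaxman05} estimated the gradient of a smoothed loss from one function value. \citet{Agarwal10} introduced the two-point and $(n+1)$-point estimators, which give $O(\sqrt T)$ and $O(\log T)$ regret for convex and strongly convex functions in a fixed dimension. \citet{Duchi15} proved that a factor of $\sqrt{n/q}$ is unavoidable with $q$ queries in stochastic convex optimization, and handled non-smooth losses with two random perturbations of different sizes. \citet{Shamir17} obtained the $O(\sqrt{nT})$ bound for non-smooth losses through concentration on the sphere. We use both of these techniques.

\subsection{BCO with Time-stamped Delays}
For gradient feedback, the $\sqrt{dT}$ and $d\log T$ rates under a fixed delay go back to \citet{Weinberger02}. One-point feedback with arbitrary delays was studied by \citet{Heliou20}, \citet{Bistritz22} and \citet{Wan24}. The closest result to our upper bounds is due to \citet{Ryabchenko26}, who used proximal follow-the-regularized-leader (FTRL) to separate the cost of the delay from the variance of the estimator. With two queries, they proved the bounds quoted in the introduction. For strongly convex functions, their delay term is in fact the smaller of $\sigma\log T$ and $\sqrt{D-T}$, where $\sigma\le d$ is the largest number of outstanding reports, as \citet{Qiu25} had shown for gradient feedback. All of these bandit algorithms match each report with the random direction that produced it.

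\subsection{Feedback without Time Stamps}
If gradients are observed, delayed online gradient descent (DOGD) attains $O(\sqrt D)$ regret without time stamps \citep{Quanrud15}. \citet{Wan21} attained $O(d\log T)$ regret for strongly convex functions by increasing the inverse learning rate by half of the modulus for each arrival. In the bandit setting, \citet{Li19} and \citet{Wan21} recovered these two rates for smooth losses with $n+1$ queries. Neither work gives a lower bound for fewer queries.

\citet{Cesa18} studied bandits in which the delayed losses are summed before they are observed, and showed that the delay then multiplies the number of arms. In our model, nothing is summed, and the player sees every report. Our lower bound is closer to the noisy permutation channel, which only transmits a histogram \citep{Makur20}. Its last step uses a known inequality for estimation under communication constraints \citep{Barnes20,Acharya23}.

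\section{Main Results}
In this section, we first describe the setting and an update rule that only counts arrivals. Then, we present the three-query algorithm, and the lower and upper bounds for two queries.

\subsection{Problem Setting}
Let $T\ge2$, and let $\B^n$ and $\SS^n$ be the Euclidean unit ball and unit sphere in $\mathbb{R}^n$. The losses $f_t$ and the integer delays $d_t\ge1$ are fixed before the game. The \emph{report} of round $t$ is the ordered tuple
\[\left(\lfloor f_t(\z_{t,1})\rfloor_b,\dots,\lfloor f_t(\z_{t,q})\rfloor_b\right),\quad\text{where }\lfloor y\rfloor_b=2^{-b}\lfloor2^by\rfloor\]
for a positive integer $b$. Exact values are denoted by $b=\infty$. This report arrives at the end of round $t'=t+d_t-1$. So, at the end of round $t$, the player receives the reports of the rounds in $\F_t=\{k\,|\,k'=t\}$ as a multiset, and is not told $\F_t$. We define $d=\max_td_t$, $D=\sum_td_t$, and
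\[\sigma_t=|\{k\,|\,k\le t\le k'\}|=t-\sum_{i<t}|\F_i|,\qquad\sigma=\max_{t\in[T]}\sigma_t\le d.\]
Note that the player can compute $\sigma_t$. We make the following standard assumptions, and the player knows $T$ and their constants.
\begin{assum}\label{as1}
The set $\X$ is convex and compact, has diameter $R$, and contains $r\B^n$ for some $r>0$.
\end{assum}
\begin{assum}\label{as2}
Each $f_t$ is $L$-Lipschitz over $\X$, and $f_t(\x)-\frac\beta2\|\x\|^2$ is convex over $\X$, where $\beta\ge0$.
\end{assum}
The convex case is $\beta=0$. Comparing subgradients at interior points of $\X$ gives $\beta R\le2L$. Our algorithms keep a center $\x_t$ in $\K=(1-1/T)\X$ and query within distance $r/T$ of it, which is feasible because $\K+(r/T)\B^n\subseteq\X$. For finite $b$, they require
\[b\ge b_0=2\log_2\frac{6n^2T^4}{\min\{1,rL\}}.\]

\subsection{An Update Rule that Only Counts Arrivals}
Suppose that the report of round $k$ can be turned into a gradient estimate $\g_k$, and let $\G_t=\sum_{k\in\F_t}\g_k$. Given a bound $V$ on the variance of the estimates, we set the inverse learning rate as
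\begin{equation}\label{eq:h}
h_t=\frac\beta2\sum_{i=1}^t|\F_i|\quad\text{if }\beta>0,\qquad h_t=\frac1R\sqrt{tV+L^2\sum_{i=1}^t\sigma_i}\quad\text{if }\beta=0.
\end{equation}
The first choice is that of \citet{Wan21}, and both choices depend only on counts. However, their analysis bounds the movement during a delay by the sum of the step lengths. For estimates of norm about $\sqrt nL$, this would multiply $d$ by a power of $n$. To let the noise cancel, we project lazily, which amounts to proximal FTRL \citep{McMahan10} as used by \citet{Ryabchenko26}. The result is Algorithm~\ref{alg1}, where $\Pi_\K$ is the Euclidean projection onto $\K$.

\begin{algorithm}[t]
\caption{Lazy DOGD}\label{alg1}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\K,R,L,\beta,V$. \textbf{Initialization:} $\x_1=\w_0=\mathbf0$ and $h_0=0$
\FOR{$t=1,2,\dots,T$}
\STATE Output $\x_t$, and receive the count $|\F_t|$ and the sum $\G_t$
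\STATE Compute $h_t$ by (\ref{eq:h}), and set $\w_t=\w_{t-1}+(h_t-h_{t-1})\x_t-\G_t$
\STATE Set $\x_{t+1}=\Pi_\K(\w_t/h_t)$ if $h_t>0$, and $\x_{t+1}=\x_t$ otherwise
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm with Three Queries}
Define
\[\rho=\frac r{2T},\qquad\delta=\frac\rho{4n^3T^4},\qquad\tau=\frac{\delta L}{nT}.\]
In round $t$, we draw $\v$ from $\B^n$ and $\u$ from $\SS^n$, uniformly and independently, and query the triple
\begin{equation}\label{eq:triple}
\z_1=\x_t+\rho\v-\delta\u,\qquad\z_2=\x_t+\rho\v+\delta\u,\qquad\z_3=\Big(1-\frac tT\Big)\z_1+\frac tT\z_2.
\end{equation}
Let $(y_1,y_2,y_3)$ be the reported values. If $|y_2-y_1|<\tau$, the estimate is negligible, and we replace it by zero without identifying its round. Otherwise, we read the round from $T(y_3-y_1)/(y_2-y_1)$ and look up its direction. The larger perturbation $\rho\v$ makes it unlikely that $f_t$ bends noticeably on the segment. With $q\ge3$ queries, we average $m=\min\{\lfloor q/3\rfloor,n\}$ independent triples. Algorithm~\ref{alg2} gives the details.

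\begin{algorithm}[t]
\caption{Self-stamping DOGD}\label{alg2}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} Start Algorithm~\ref{alg1} with $V=15nL^2/m$
\FOR{$t=1,2,\dots,T$}
\STATE Get $\x_t$. For each $j\in[m]$, draw $\v_{t,j}$ and $\u_{t,j}$, store $\u_{t,j}$, and query the triple (\ref{eq:triple})
\STATE Place the remaining $q-3m$ queries at $\x_t$, and set $\G_t=\mathbf0$
\FOR{each received report and each $j\in[m]$ whose triple $(y_1,y_2,y_3)$ has $|y_2-y_1|\ge\tau$}
\STATE Let $k$ be an element of $[t]$ nearest to $T(y_3-y_1)/(y_2-y_1)$
\STATE Add $\frac n{2\delta m}(y_2-y_1)\u_{k,j}$ to $\G_t$
\ENDFOR
\STATE Pass $\G_t$ and the number of all reports received in this round to Algorithm~\ref{alg1}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm1}
Let $q\ge3$ and $b\ge b_0$. Under Assumptions \ref{as1} and \ref{as2}, Algorithm~\ref{alg2} satisfies
\[\E[\Reg_T]\le4RL+\begin{cases}93RL\sqrt{15nT/m+D}&\text{if }\beta=0,\\[3pt]\dfrac{10L^2}\beta\Big(\dfrac{15n}m+7\sigma\Big)(1+\ln T)&\text{if }\beta>0.\end{cases}\]
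\end{thm}
For $q=3$, Theorem~\ref{thm1} gives $O(\sqrt{nT+D})$ and $O((n+\sigma)\log T)$, the rates that \citet{Ryabchenko26} obtained with time stamps. For $q=n+1\ge3$, it gives $O(\sqrt D)$ and $O(\sigma\log T)$ in expectation, without the smoothness required by \citet{Li19} and \citet{Wan21}.

\subsection{Lower Bound for Two Queries}
The next theorem applies to every two-query algorithm, even one that knows all the delays. Recall $M$ from (\ref{eq:M}).
\begin{thm}\label{thm2}
There is an absolute constant $c>0$ such that the following holds. Let $q=2$, $\X=\B^n$, $1\le d\le T$ and $\log_2T\le b\le T$. There is a delay sequence with maximum delay $d$ such that, for every randomized algorithm,
\begin{enumerate}
\item[(a)] some sequence of $1$-Lipschitz affine losses forces $\E[\Reg_T]\ge c\min\{T,\sqrt{MT}/\ln T\}$;
\item[(b)] some sequence of $1$-Lipschitz and $\frac18$-strongly convex quadratic losses forces $\E[\Reg_T]\ge c\min\{T,M/\ln^2T\}$.
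\end{enumerate}
\end{thm}
From Theorem~\ref{thm2}, two queries at logarithmic precision pay for the product $nd$, and smoothness does not help. The hard losses contain additive constants of size $O(T)$. These are allowed by Assumption~\ref{as2}, and only take $O(\log T)$ bits before the binary point.

\subsection{Algorithms with Two Queries}
To match the lower bound, we use the one thing that a single difference does keep, which is its order of magnitude. Suppose that $d\le T$ is known, and define
\[S=\min\{d,\lfloor b/2\rfloor\},\quad\delta_i=\frac{2^{-i}r}T,\quad\Lambda=\ln(8nT),\quad\kappa=2L\sqrt{\Lambda/n},\quad\psi(a)=a\,\mathbb{I}\{|a|\le\kappa\}.\]
We send $S$ probes with radii $\delta_1,\dots,\delta_S$ in a block of $d$ rounds, and pair every observed difference with every direction for which it is not too large. The wrong pairings have mean zero, and their sizes decay geometrically. Blocks with probes are separated by silent blocks, which are placed by the coin-flipping device of \citet{Cesa18}. Algorithm~\ref{alg3} gives the details.

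\begin{algorithm}[t]
\caption{Multi-scale DOGD with Two Queries}\label{alg3}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} Form $J=\lfloor T/d\rfloor$ blocks of $d$ rounds, and draw fair bits $\chi_1,\dots,\chi_{J+1}$. Start two copies of Algorithm~\ref{alg1}, for odd and even blocks, with $dL$ and $d\beta$ in place of $L$ and $\beta$, and with $V=d^2L^2(16+59n\Lambda/S)$
\FOR{$j=1,2,\dots,J$}
\STATE Get $\x_j$ from the copy for the parity of $j$. Call $j$ \emph{active} if $\chi_j=1$ and $\chi_{j+1}=0$
\STATE If $j$ is active, draw distinct rounds $t_1,\dots,t_S$ of the block and $\u_1,\dots,\u_S\in\SS^n$ uniformly at random, and query $(\x_j-\delta_i\u_i,\x_j+\delta_i\u_i)$ in round $t_i$
\STATE In every other round of the block, query $(\x_j,\x_j)$
\STATE When block $j+1$ ends, pass the count $1$ and $\g_j$ to the same copy, where $\g_j=\mathbf0$ if $j$ is inactive, and otherwise
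\[\g_j=\frac{4dn}S\sum_{(y_1,y_2)\text{ received in blocks }j,\,j+1}\ \sum_{i=1}^S\psi\Big(\frac{y_2-y_1}{2\delta_i}\Big)\u_i\]
\ENDFOR
\STATE Query $(\mathbf0,\mathbf0)$ in the remaining rounds
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm3}
Let $q=2$ and $b_0\le b<\infty$, and let $d\le T$ be known. Under Assumptions \ref{as1} and \ref{as2}, Algorithm~\ref{alg3} satisfies, for an absolute constant $C$,
\[\E[\Reg_T]\le CRL\sqrt{\Lambda MT}\ \text{ if }\beta=0,\qquad\E[\Reg_T]\le\frac{CL^2}\beta\Lambda M\ln T\ \text{ if }\beta>0.\]
\end{thm}
Since the regret never exceeds $RLT$, Theorems \ref{thm2} and \ref{thm3} determine the two-query minimax regret on the unit ball up to logarithmic factors, for all $b_0\le b\le T$. The term $nd/b$ stops dominating only when $b$ reaches about $\min\{n,d\}$. With exact values, we can also remove the factor $\Lambda$ and the knowledge of $d$.
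\begin{thm}\label{thm4}
Let $q=2$ and $b=\infty$. Under Assumptions \ref{as1} and \ref{as2}, there is an algorithm that knows nothing about the delays and satisfies the bounds of Theorem~\ref{thm1} with $m=1$.
\end{thm}
This algorithm is given in the appendix. It uses exponentially small radii, so its role is to show that the separation between two and three queries comes from finite precision.

\section{Analysis}
This section proves Theorems \ref{thm1} and \ref{thm2}. The proofs of Theorems \ref{thm3} and \ref{thm4} are in the appendix.

\subsection{Preliminaries}
For the analysis, we extend $f_t$ to $\mathbb{R}^n$ by $\x\mapsto\min_{\z\in\X}\{f_t(\z)+L\|\x-\z\|\}$, which is convex and $L$-Lipschitz. Below, $\u$ and $\v$ are uniform on $\SS^n$ and $\B^n$, and $f^\delta(\x)=\E[f(\x+\delta\v)]$. We need two known facts.
\begin{lem}[\citealp{Flaxman05}]\label{lem:smooth}
If $f$ is Lipschitz and $\delta>0$, then $f^\delta$ is differentiable, and
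\[\nabla f^\delta(\x)=\frac n\delta\E[f(\x+\delta\u)\u]=\frac n{2\delta}\E\left[(f(\x+\delta\u)-f(\x-\delta\u))\u\right].\]
\end{lem}
\begin{lem}[L\'evy's lemma; \citealp{Matousek02}, Section 14.3]\label{lem:levy}
If $F:\SS^n\to\mathbb{R}$ is odd and $L$-Lipschitz, then $\Pr(|F(\u)|>Ls)\le4e^{-ns^2/2}$ for all $s\ge0$. Consequently, $\E[F(\u)^2]\le8L^2/n$.
\end{lem}
The cited inequality bounds deviations from the median for $s\le1$. It gives the above form because an odd $F$ has median zero and satisfies $|F|\le L$. As in \citet{Shamir17}, we apply it to $F(\u)=(f_t(\x+\delta\u)-f_t(\x-\delta\u))/(2\delta)$.

We call a differentiable function $\ell_t$ a \emph{surrogate} of $f_t$ if $\ell_t(\x)=\E[f_t(\x+\e)]$ for a centered random vector $\e$ with $\|\e\|\le r/T$. A surrogate satisfies $f_t\le\ell_t\le f_t+Lr/T$ and $\|\nabla\ell_t\|\le L$, and is $\beta$-strongly convex over $\K$. Let $\x^*$ minimize $\sum_tf_t$ over $\X$, and let $\x^\circ=(1-1/T)\x^*\in\K$. Since $2r\le R$, any $\x\in\K$ and any $\z$ within distance $r/T$ of $\x$ satisfy
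\begin{equation}\label{eq:sur}
f_t(\z)-f_t(\x^*)\le\ell_t(\x)-\ell_t(\x^\circ)+\frac{2RL}T.
\end{equation}

\subsection{Proof of Theorem \ref{thm1}}
We introduce one lemma for the update rule, and one for the decoding.
\begin{lem}\label{lem:base}
Let $0\le\beta R\le2L$. Fix the delays, and fix differentiable functions $\ell_1,\dots,\ell_T$ that are $\beta$-strongly convex over $\K$ and satisfy $\|\nabla\ell_t\|\le L$. Suppose that Algorithm~\ref{alg1} is run with $\g_t=\Gamma_t(\x_t,\omega_t)$, where the maps $\Gamma_t$ are fixed and $\omega_1,\dots,\omega_T$ are independent. Suppose also that, for all $\x\in\K$,
\[\|\E[\Gamma_t(\x,\omega_t)]-\nabla\ell_t(\x)\|\le\zeta\le L,\qquad\E\|\Gamma_t(\x,\omega_t)-\E[\Gamma_t(\x,\omega_t)]\|^2\le V.\]
Then, for every fixed $\x\in\K$,
\[\E\left[\sum_{t=1}^T(\ell_t(\x_t)-\ell_t(\x))\right]\le\zeta RT+\begin{cases}93R\sqrt{TV+DL^2}&\text{if }\beta=0,\\10\beta^{-1}(V+7\sigma L^2)(1+\ln T)&\text{if }\beta>0.\end{cases}\]
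Here, $\K$ can be any closed convex set that contains $\mathbf0$ and has diameter at most $R$.
\end{lem}
\begin{lem}\label{lem:decode}
Fix $t$ and $\x_t\in\K$, and let $(y_1,y_2,y_3)$ be the reported values of the triple (\ref{eq:triple}). With probability at least $1-1/(nT^2)$, either $|y_2-y_1|<\tau$ or $|T(y_3-y_1)/(y_2-y_1)-t|<1/2$.
\end{lem}
Consider an \emph{ideal run} of Algorithm~\ref{alg2}, which uses the same random vectors, but always takes $k$ to be the true round of the report. In this run, $\x_t$ is independent of $\omega_t=(\v_{t,j},\u_{t,j})_{j\in[m]}$. So, with probability at least $1-mT/(nT^2)\ge1-1/T$, all of its triples satisfy the conclusion of Lemma~\ref{lem:decode}. On this event, the actual and ideal runs coincide by induction on the rounds. Their regrets never differ by more than $RLT$, and thus their expected regrets differ by at most $RL$.

In the ideal run, $\g_t$ is a function of $\x_t$ and $\omega_t$. Given $\x_t$, it is the average of $m$ independent copies of $\hat\g$, which we compare with an exact estimate $\g^0$:
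\[\hat\g=\frac n{2\delta}(y_2-y_1)\,\mathbb{I}\{|y_2-y_1|\ge\tau\}\,\u,\qquad\g^0=\frac n{2\delta}(f_t(\z_2)-f_t(\z_1))\u.\]
The condition $b\ge b_0$ implies
\begin{equation}\label{eq:prec}
2^{-b}\le\frac{rL}{32n^4T^7}=\frac\tau{4T}.
\end{equation}
Therefore, $\|\hat\g-\g^0\|\le\frac n{2\delta}(\tau+2^{-b})\le L/T$. Averaging over $\v$ and then using Lemma~\ref{lem:smooth}, we have $\E[\g^0]=\nabla\ell_t(\x_t)$ for $\ell_t=(f_t^\rho)^\delta$, which is a surrogate because $\rho+\delta\le r/T$. Moreover, Lemma~\ref{lem:levy} for each fixed $\v$ gives $\E\|\g^0\|^2\le8nL^2$, and so $\E\|\hat\g\|^2\le(\sqrt{8n}+1)^2L^2\le15nL^2$.

Hence, Lemma~\ref{lem:base} applies with $\zeta=L/T$, $V=15nL^2/m$ and $\x=\x^\circ$. Adding $2RL$ from (\ref{eq:sur}) and $RL$ for the difference between the two runs completes the proof.

\subsection{Proof of Lemma \ref{lem:base}}
We may deliver all reports with $k'>T$ at the end of round $T$. This changes neither $\x_1,\dots,\x_T$ nor $\sigma_1,\dots,\sigma_T$, and does not increase $D$. Then, $\sum_t|\F_t|=T$ and $\sum_t\sigma_t=D$.

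The numbers $a_t=h_t-h_{t-1}\ge0$ are deterministic. Define
\[\varphi_t(\x)=\G_t^\top\x+\frac{a_t}2\|\x-\x_t\|^2,\qquad\Phi_t=\sum_{i=1}^t\varphi_i,\qquad W=\sum_{t=1}^T\frac{|\F_t|(V+5\sigma_tL^2)+2LR\sigma_ta_t}{h_t}.\]
If $h_t=0$, nothing has arrived and $\Phi_t\equiv0$. The corresponding fractions have zero numerators, and are read as zero. In all cases, $\x_{t+1}$ minimizes $\Phi_t$ over $\K$.

First, we bound the movement of the centers. For $s\le t$, the optimality conditions of $\x_{t+1}$ and $\x_s$ give
\begin{align*}
h_t\|\x_s-\x_{t+1}\|^2&=(\nabla\Phi_t(\x_s)-\nabla\Phi_t(\x_{t+1}))^\top(\x_s-\x_{t+1})\\
&\le(\nabla\Phi_t(\x_s)-\nabla\Phi_{s-1}(\x_s))^\top(\x_s-\x_{t+1})
\end{align*}
which implies
\begin{equation}\label{eq:stab}
h_t\|\x_s-\x_{t+1}\|\le\Big\|\sum_{i=s}^t\G_i\Big\|+\sum_{i=s}^ta_i\|\x_s-\x_i\|.
\end{equation}
Let $\bar\g_k=\E[\g_k\,|\,\omega_1,\dots,\omega_{k-1}]$, which is a function of $\x_k$ with norm at most $2L$. The vectors $\g_k-\bar\g_k$ are martingale differences. So, for any deterministic set $A$ of at most $N$ rounds,
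\begin{equation}\label{eq:noise}
L\,\E\Big\|\sum_{k\in A}\g_k\Big\|\le2L^2N+L\sqrt{NV}\le\frac{5L^2N+V}2,\qquad\E\Big\|\sum_{k\in A}\g_k\Big\|^2\le8L^2N^2+2NV.
\end{equation}
We apply (\ref{eq:stab}) with $t=k'$, once for $s=k$ and once for $s=k'$, and use (\ref{eq:noise}) with $N=\sum_{i=k}^{k'}|\F_i|$. By the triangle inequality and the monotonicity of $h_t$,
\[L\,\E\|\x_k-\x_{k'}\|\le\frac V{h_{k'}}+\sum_{i=k}^{k'}\frac{5L^2|\F_i|+2LRa_i}{h_i}.\]
Each round $i$ belongs to exactly $\sigma_i$ of the intervals $[k,k']$. Therefore,
\begin{equation}\label{eq:drift}
L\sum_{k=1}^T\E\|\x_k-\x_{k'}\|\le W.
\end{equation}

Next, we bound the regret at the arrival times. Because $\Phi_{t-1}(\x_t)\le\Phi_{t-1}(\x_{t+1})$, induction gives $\sum_t\varphi_t(\x_{t+1})\le\Phi_T(\x_{T+1})\le\Phi_T(\x)$. Moreover, (\ref{eq:stab}) with $s=t$ gives $h_t\|\x_t-\x_{t+1}\|\le\|\G_t\|$. Thus,
\begin{equation}\label{eq:btl}
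\sum_{t=1}^T\G_t^\top(\x_t-\x)\le\sum_{t=1}^T\frac{a_t}2\|\x_t-\x\|^2+\sum_{t=1}^T\frac{\|\G_t\|^2}{h_t}.
\end{equation}
By (\ref{eq:noise}) and $|\F_t|\le\sigma_t$, the expectation of the last sum is at most $2W$.

By induction, $\x_t$ is a function of $\{\omega_k\,|\,k'<t\}$. So, the pair $(\x_k,\x_{k'})$ is independent of $\omega_k$, and $\E[\bar\g_k^\top(\x_{k'}-\x)]=\E[\g_k^\top(\x_{k'}-\x)]$. We also have
\[\ell_k(\x_k)-\ell_k(\x)\le\zeta R+2L\|\x_k-\x_{k'}\|+\bar\g_k^\top(\x_{k'}-\x)-\frac\beta2\|\x_k-\x\|^2.\]
Summing over $k$, and using (\ref{eq:drift}) and (\ref{eq:btl}), we obtain
\begin{equation}\label{eq:main}
\E\left[\sum_{k=1}^T(\ell_k(\x_k)-\ell_k(\x))\right]\le\zeta RT+4W+\E[Z],\quad\text{where }Z=\sum_{t=1}^T\frac{a_t-\beta}2\|\x_t-\x\|^2.
\end{equation}

For $\beta>0$, we follow \citet{Wan21} and move half of the curvature from the query time to the arrival time. Since $a_t=\beta|\F_t|/2$ and $\beta R\le2L$,
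\[Z=\sum_{k=1}^T\Big(\frac\beta4\|\x_{k'}-\x\|^2-\frac\beta2\|\x_k-\x\|^2\Big)\le\frac\beta2\sum_{k=1}^T\|\x_k-\x_{k'}\|^2\le L\sum_{k=1}^T\|\x_k-\x_{k'}\|.\]
So, $\E[Z]\le W$. The claimed bound follows from (\ref{eq:main}) and
\[W\le(V+7\sigma L^2)\sum_{t=1}^T\frac{|\F_t|}{h_t}\le\frac{2(V+7\sigma L^2)}\beta\sum_{i=1}^T\frac1i.\]

For $\beta=0$, consider the ordered pairs $(k,l)\in[t]^2$ for which $[k,k']$ and $[l,l']$ intersect. Both intervals then contain $\max\{k,l\}$, so there are at most $2\sum_{i\le t}\sigma_i$ such pairs. Each of $\sigma_t^2$ and $\sum_{i\le t}|\F_i|\sigma_i$ counts a subset of these pairs. Therefore, $L\sigma_t\le\sqrt2Rh_t$, and
\[Q_t:=\sum_{i=1}^t|\F_i|(V+5\sigma_iL^2)\le10R^2h_t^2.\]
Using $\sum_t(Q_t-Q_{t-1})/\sqrt{Q_t}\le2\sqrt{Q_T}$, we get
\[W\le2\sqrt{10}R\sqrt{Q_T}+2\sqrt2R^2h_T\le23R^2h_T.\]
Finally, $Z\le R^2h_T/2$ and $R^2h_T=R\sqrt{TV+DL^2}$. Substituting these into (\ref{eq:main}) completes the proof.

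\subsection{Proof of Lemma \ref{lem:decode}}
Define $\Delta=f_t(\z_1)+f_t(\z_2)-2f_t(\x_t+\rho\v)\ge0$. By the first formula of Lemma~\ref{lem:smooth}, $\nabla f_t^\rho$ is $(nL/\rho)$-Lipschitz. So, for each $\u$,
\[\E_\v[\Delta]=f_t^\rho(\x_t-\delta\u)+f_t^\rho(\x_t+\delta\u)-2f_t^\rho(\x_t)\le\frac{nL\delta^2}\rho.\]
By Markov's inequality,
\[\Pr\Big(\Delta>\frac\tau{4T}\Big)\le\frac{4TnL\delta^2}{\rho\tau}=\frac{4n^2T^2\delta}\rho=\frac1{nT^2}.\]
The function $s\mapsto(1-s)f_t(\z_1)+sf_t(\z_2)-f_t((1-s)\z_1+s\z_2)$ is concave and nonnegative on $[0,1]$, and equals $\Delta/2$ at $s=1/2$. Its values at $s$ and $1-s$ thus sum to at most $\Delta$, so each of them lies in $[0,\Delta]$. We take $s=t/T$, and note that every rounding error lies in $(-2^{-b},0]$. If $\Delta\le\tau/(4T)$, then (\ref{eq:prec}) gives
\[\Big|y_3-y_1-\frac tT(y_2-y_1)\Big|<\Delta+2^{-b}\le\frac\tau{2T}.\]
When $|y_2-y_1|\ge\tau$, multiplying by $T/|y_2-y_1|$ proves the lemma.

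\subsection{Proof of Theorem \ref{thm2}}
We divide the rounds into $J=\lceil T/d\rceil\le2T/d$ consecutive blocks of length $d$, where the last one may be shorter. All reports of a block arrive at its end. Define
\begin{gather*}
\alpha=\lceil6\ln(128T)\rceil,\qquad B=b+\lceil\log_2(128T)\rceil,\qquad K=8\alpha(B+1),\\
H=\min\{n,\,K\ln(d+1),\,d\ln(K+1)\},\qquad\mu=\min\left\{\frac12,\sqrt{\frac n{2880JH}}\right\}.
\end{gather*}
Let $\nu=0$ for part (a) and $\nu=1$ for part (b). We draw $\bt$ uniformly from $\{\pm1\}^n$. Given $\bt$, we draw $\bx_1,\dots,\bx_J$ independently from the product distribution $\mathcal D_{\bt}$ on $\{\pm1\}^n$ with mean $\mu\bt$. For a round $t$ of block $j$, the loss is
\[f_t(\x)=\lambda_tF_j(\x)+c_t,\qquad F_j(\x)=\frac14\Big(\frac{\bx_j^\top\x}{\sqrt n}+\frac\nu2\|\x\|^2\Big).\]
Here, $c_t$ is uniform on $[0,64T]$, and $\lambda_t$ is distributed as $\gamma_\alpha/\alpha$ clipped to $[1/2,2]$, where $\gamma_N$ denotes a sum of $N$ independent standard exponential variables. All $c_t$ and $\lambda_t$ are independent of each other and of everything else. Every realization of $f_t$ is $1$-Lipschitz and $(\nu/8)$-strongly convex over $\B^n$, and $|F_j|\le3/8$ there. It suffices to bound the regret in expectation over these losses.

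We introduce two lemmas. The first one says that a pair of values carries essentially one symbol from a small alphabet.
\begin{lem}\label{lem:symbol}
There is a family $\mathcal Q$ of at most $K+1$ distributions on $\mathbb{R}^2$, depending only on $T$ and $b$, with the following property. For any $v_1,v_2\in[-3/8,3/8]$, the law of $(\lfloor\lambda_tv_1+c_t\rfloor_b,\lfloor\lambda_tv_2+c_t\rfloor_b)$ is within total variation distance $1/(16T)$ of a mixture of members of $\mathcal Q$.
\end{lem}
\begin{lem}\label{lem:info}
Fix a randomized map from $\{\pm1\}^n$ to a finite set $\mathcal Y$, and let $P_{\bt}$ be the law of its output when the input has law $\mathcal D_{\bt}$. Let $\bt^{(i)}$ be $\bt$ with the $i$-th sign flipped. Then, for every $\bt$,
\[\sum_{i=1}^n\KL(P_{\bt}\,\|\,P_{\bt^{(i)}})\le45\mu^2\min\{n,\ln|\mathcal Y|\}.\]
\end{lem}
Consider an \emph{ideal game}, in which the report of a round $t$ of block $j$ is generated in two steps. We first draw a member of $\mathcal Q$, called the symbol of the round, using the mixture weights of Lemma~\ref{lem:symbol} for $v_i=F_j(\z_{t,i})$. Then, we draw the report from that member. In both games, the queries of a block are determined before any of its reports arrive, and its reports are independent given these queries and $\bx_j$. So, we can couple the two games, with the same $\bt$, such that the player sees the same reports with probability at least $1-T/(16T)=15/16$.

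In the ideal game, let $Y_j$ be the multiset of symbols of block $j$. It takes at most $\min\{(d+1)^K,(K+1)^d\}$ values. Since the reports carry no time stamps, their multiset can be generated from $Y_j$ alone. Let $\omega$ collect the randomness of this generation and of the player, and condition on it. Then, everything that the player sees is a function of $Y=(Y_1,\dots,Y_J)$. Given $Y_1,\dots,Y_{j-1}$, the variable $Y_j$ is obtained from $\bx_j$ by a randomized map that does not depend on $\bt$. Let $p_{\bt}$ be the law of $Y$ given $\bt$. The chain rule and Lemma~\ref{lem:info} give
\[\sum_{i=1}^n\KL(p_{\bt}\,\|\,p_{\bt^{(i)}})\le45J\mu^2H\le\frac n{64}.\]
Moreover, conditioning also on the other coordinates of $\bt$, we have
\begin{align*}
\E\left[\E[\theta_i\,|\,Y]^2\right]&\le\E_{\bt}\sum_y\frac{(p_{\bt}(y)-p_{\bt^{(i)}}(y))^2}{2(p_{\bt}(y)+p_{\bt^{(i)}}(y))}\\
&\le\E_{\bt}\sum_y\Big(\sqrt{p_{\bt}(y)}-\sqrt{p_{\bt^{(i)}}(y)}\Big)^2\le\E_{\bt}\KL(p_{\bt}\,\|\,p_{\bt^{(i)}}).
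\end{align*}
Thus, in the ideal game, any $\hat\z\in\B^n$ computed by the player satisfies $|\E[\bt^\top\hat\z]|\le\E\|\E[\bt\,|\,Y]\|\le\sqrt n/8$. By the coupling, in the actual game,
\begin{equation}\label{eq:corr}
|\E[\bt^\top\hat\z]|\le\frac{\sqrt n}8+\frac{2\sqrt n}{16}=\frac{\sqrt n}4.
\end{equation}

We now convert (\ref{eq:corr}) into regret. Let $\x_{\bt}$ minimize $U_{\bt}(\x)=\mu\bt^\top\x/\sqrt n+\nu\|\x\|^2/2$ over $\B^n$. Given $\bt$, a query $\z$ of round $t$ in block $j$ is independent of $\bx_j$ and $\lambda_t$. Since $\lambda_t\ge1/2$,
\[\E[f_t(\z)-f_t(\x_{\bt})]\ge\frac18\E[U_{\bt}(\z)-U_{\bt}(\x_{\bt})].\]
If $\nu=0$, then $U_{\bt}(\z)-U_{\bt}(\x_{\bt})=\mu(1+\bt^\top\z/\sqrt n)$, whose expectation is at least $3\mu/4$ by (\ref{eq:corr}). If $\nu=1$, let $\hat\z=\Pi_{\mu\B^n}(\z)/\mu$. Because $\x_{\bt}=-\mu\bt/\sqrt n$ lies in $\mu\B^n$,
\[U_{\bt}(\z)-U_{\bt}(\x_{\bt})=\frac12\|\z-\x_{\bt}\|^2\ge\frac12\|\mu\hat\z-\x_{\bt}\|^2\ge\frac{\mu^2}2\Big(1+\frac{2\bt^\top\hat\z}{\sqrt n}\Big)\]
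whose expectation is at least $\mu^2/4$. So, the expected regret is at least $3\mu T/32$ in part (a), and at least $\mu^2T/32$ in part (b).

Finally, $\log_2T\le b\le T$ implies $K=O(b\ln T)$ and $\ln(K+1)=O(\ln T)$. Therefore,
\[\frac{nd}H=\max\Big\{d,\frac{nd}{K\ln(d+1)},\frac n{\ln(K+1)}\Big\}=\Omega\Big(\frac M{\ln^2T}\Big).\]
Both parts follow from $\mu^2T\ge\min\{T/4,\,nd/(5760H)\}$ and $\mu T=\sqrt{T\cdot\mu^2T}$.

\subsection{Proof of Lemma \ref{lem:symbol}}
Let $c$ be uniform on $[0,64T]$ and independent of the other variables below. The family $\mathcal Q$ consists of the law of $(\lfloor c\rfloor_b,\lfloor c\rfloor_b)$ and the laws of
\[\left(\lfloor c\rfloor_b,\ \lfloor c\pm2^{-i}\gamma_N/\alpha\rfloor_b\right),\qquad i\in\{0,\dots,B\},\quad N\in[4\alpha].\]
Let $a=v_2-v_1\in[-1,1]$. Given $\lambda_t$, the variable $\lambda_tv_1+c_t$ is a shift of $c_t$ by at most $1$. So, the pair in the lemma is within total variation distance $1/(64T)$ of $(\lfloor c\rfloor_b,\lfloor c+\lambda_ta\rfloor_b)$.

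If $|a|<2^{-B}$, then $|\lambda_ta|\le2^{-b}/(64T)$. Since $c$ is uniform modulo $2^{-b}$, the two entries differ with probability at most $1/(64T)$, and the first member of $\mathcal Q$ suffices.

Otherwise, choose $i\in\{0,\dots,B\}$ such that $p=2^{-i}/|a|\in(1/2,1]$. By the Chernoff bound,
\[\Pr(\gamma_\alpha/\alpha\notin[1/2,2])\le e^{-\alpha(1-\ln2)}+e^{-\alpha(\ln2-1/2)}\le2e^{-\alpha/6}\le\frac1{64T}\]
so we can replace $\lambda_t$ with $\gamma_\alpha/\alpha$ at this cost. Let $N$ be the number of independent trials with success probability $p$ needed to obtain $\alpha$ successes. Keeping each point of a unit-rate Poisson process with probability $p$ gives a Poisson process of rate $p$. Thus, $\gamma_N$ has the same law as $\gamma_\alpha/p$, which means that
\[|a|\gamma_\alpha/\alpha\quad\text{and}\quad2^{-i}\gamma_N/\alpha\quad\text{have the same law.}\]
By Hoeffding's inequality, $\Pr(N>4\alpha)\le e^{-\alpha/2}\le1/(64T)$. After replacing $N$ with $\min\{N,4\alpha\}$, we have a mixture of members of $\mathcal Q$. The total error is at most $3/(64T)\le1/(16T)$.

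\subsection{Proof of Lemma \ref{lem:info}}
This is a special case of the sub-Gaussian information bounds of \citet{Barnes20} and \citet{Acharya23}, and we give their argument in our notation. Let $\bx\sim\mathcal D_{\bt}$ be the input and $Y$ the output. Define $\bp=(\phi_1,\dots,\phi_n)$ and $\w(y)$ by
\[\phi_i=\frac{1-\mu\theta_i\xi_i}{1+\mu\theta_i\xi_i}-1,\qquad\w(y)=\E[\bp\,|\,Y=y].\]
Then, $P_{\bt^{(i)}}(y)=P_{\bt}(y)(1+w_i(y))$, and $1+w_i(y)\ge1/3$ because $\mu\le1/2$. Bounding the KL divergence by the $\chi^2$ divergence, we have
\[\sum_{i=1}^n\KL(P_{\bt}\,\|\,P_{\bt^{(i)}})\le\sum_{i=1}^n\E\left[\frac{w_i(Y)^2}{1+w_i(Y)}\right]\le3\,\E\|\w(Y)\|^2.\]
The variables $\phi_i$ are independent and centered, and each lies in an interval of length $4\mu/(1-\mu^2)\le2s$, where $s=8\mu/3$. So, $\E\|\w(Y)\|^2\le\E\|\bp\|^2\le ns^2$. Moreover, for every vector $\mathbf a$, Jensen's inequality and Hoeffding's lemma give
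\[P_{\bt}(y)\exp(\mathbf a^\top\w(y))\le\E[\exp(\mathbf a^\top\bp)]\le\exp(s^2\|\mathbf a\|^2/2).\]
Taking $\mathbf a=\w(y)/s^2$ yields $\|\w(y)\|^2\le2s^2\ln(1/P_{\bt}(y))$, and hence $\E\|\w(Y)\|^2\le2s^2\ln|\mathcal Y|$. The lemma follows from $6s^2\le45\mu^2$.

\section{Conclusion}
In this paper, we have determined how many queries multi-point BCO needs when delayed feedback carries no time stamps. At logarithmic precision, three queries attain $O(\sqrt{nT+D})$ and $O((n+d)\log T)$ regret for convex and strongly convex functions, whereas two queries must pay for the product $nd$. More generally, the two-query minimax regret is governed by $n+d+nd/b$. Our upper bounds assume an oblivious adversary, and the two-query bounds match only up to logarithmic factors. We also leave open whether Theorem~\ref{thm3} can be attained without knowing $d$.

\appendix
\section{Proof of Theorem \ref{thm3}}
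Suppose that block $j$ is active, which happens with probability $1/4$. Then, blocks $j-1$ and $j+1$ are inactive. The reports received in blocks $j$ and $j+1$ include all reports of block $j$, and otherwise come from these two neighbors. Every report that is not a probe has difference zero. So, if $\Delta_l$ is the reported difference of the $l$-th probe of block $j$, then
\[\g_j=\frac{4dn}S\sum_{l=1}^S\sum_{i=1}^S\psi_{li}\u_i,\qquad\psi_{li}=\psi\Big(\frac{\Delta_l}{2\delta_i}\Big).\]
For $j=J$, whose estimate is never used, we take this as the definition. Thus, $\g_j$ is a function of $\x_j$ and $\omega_j=(\chi_j,\chi_{j+1},(t_i,\u_i)_{i\in[S]})$. The variables $\omega_j$ of one parity are independent, and $\g_j$ is available before block $j+2$. Hence, each copy of Algorithm~\ref{alg1} runs with all delays equal to one, as in the interleaving of \citet{Weinberger02}. To apply Lemma~\ref{lem:base}, we fix $\x_j=\x$, and condition on the block being active and on $t_1,\dots,t_S$.

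We first consider the terms with $l=i$. Let $A_i=(f_{t_i}(\x+\delta_i\u_i)-f_{t_i}(\x-\delta_i\u_i))/(2\delta_i)$, so that $|A_i|\le L$. Since $i\le b/2$ and $b\ge b_0$,
\[\Big|\frac{\Delta_i}{2\delta_i}-A_i\Big|\le\frac{2^{-b/2}T}{2r}\le\frac L{2nT}.\]
We have $\kappa\ge L\sqrt{2\Lambda/n}+L/(2nT)$. By Lemma~\ref{lem:levy}, the event $|\Delta_i|/(2\delta_i)>\kappa$ therefore has probability at most $4e^{-\Lambda}=1/(2nT)$. This gives $\E|\psi_{ii}-A_i|\le L/(nT)$, and Lemma~\ref{lem:smooth} implies
\begin{equation}\label{eq:diag}
\|\E[n\psi_{ii}\u_i]-\nabla f_{t_i}^{\delta_i}(\x)\|\le L/T.
\end{equation}
The vectors $n\psi_{ii}\u_i$ are independent, have norm at most $n\kappa$, and have means of norm at most $2L$. So, the second moment of their sum is at most $4S^2L^2+Sn^2\kappa^2$.

We next consider the terms with $l\ne i$. Replacing $\u_l$ by $-\u_l$ swaps the two queries of probe $l$, and so negates $\Delta_l$ exactly, despite the rounding. Multiply the directions by independent uniform signs $\varepsilon_1,\dots,\varepsilon_S$, which preserves their law. Since $\psi$ is odd, this leaves $\psi_{ii}\u_i$ unchanged, and multiplies $\psi_{li}\u_i+\psi_{il}\u_l$ by $\varepsilon_l\varepsilon_i$. Therefore, the latter vectors, for $l<i$, are centered, and are orthogonal in expectation to each other and to the terms with $l=i$. For each $l$, the nonzero values among $|\psi_{l1}|,\dots,|\psi_{lS}|$ form a geometric sequence with ratio $2$ and are at most $\kappa$. Thus,
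\[\E\Big\|n\sum_{l\ne i}\psi_{li}\u_i\Big\|^2\le2n^2\sum_{l\ne i}\E[\psi_{li}^2]\le\frac83Sn^2\kappa^2.\]

We now remove the conditioning. Let $\ell_j$ be the sum of the surrogates $\frac1S\sum_if_t^{\delta_i}$ over the rounds $t$ of block $j$. It is $dL$-Lipschitz, and $d\beta$-strongly convex over $\K$. Each $t_i$ is uniform in the block, so (\ref{eq:diag}) gives $\|\E[\g_j]-\nabla\ell_j(\x)\|\le dL/T$. Moreover,
\[\E\|\g_j\|^2\le\frac14\cdot\frac{16d^2}{S^2}\Big(4S^2L^2+\frac{11}3Sn^2\kappa^2\Big)\le d^2L^2\Big(16+\frac{59n\Lambda}S\Big)=V.\]
Since $d/S\le1+3d/b$, we have $V+7d^2L^2\le177dL^2\Lambda M$. We apply Lemma~\ref{lem:base} to both copies with $\zeta=dL/T$ and at most $T/d$ steps each. Using (\ref{eq:sur}), and charging $RL$ for each remaining round, we obtain
\[\E[\Reg_T]\le(d+4)RL+\begin{cases}186RL\sqrt{177\Lambda MT}&\text{if }\beta=0,\\3540\,\beta^{-1}L^2\Lambda M(1+\ln T)&\text{if }\beta>0.\end{cases}\]
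The first term is absorbed because $d\le\min\{M,\sqrt{MT}\}$ and $\beta R\le2L$.

\section{Proof of Theorem \ref{thm4}}
We run Algorithm~\ref{alg1} with $V=15nL^2$. In round $t$, we draw $\u_t\in\SS^n$ and $N_t\in[T^3]$ uniformly and independently, and define a radius and a window
\[\delta_t=\frac rT(nT)^{-N_t},\qquad I_t=\Big(\frac{2L\delta_t}{nT},\,2L\delta_t\Big].\]
Different values of $N_t$ give disjoint windows. We query $(\x_t-\delta_t\u_t,\x_t+\delta_t\u_t)$, and denote the second value minus the first by $\Delta_t$. Suppose that a difference $\Delta$ arrives in round $i$. If exactly one round $s\le i$ has not been marked before round $i$ and satisfies $|\Delta|\in I_s$, we add $\frac n{2\delta_s}\Delta\u_s$ to $\G_i$ and mark $s$. Otherwise, we add nothing. In both cases, the report is counted.

Consider the ideal run with the same $\omega_t=(\u_t,N_t)$ and the estimates
\[\g_t=\frac n{2\delta_t}\Delta_t\,\mathbb{I}\{|\Delta_t|\in I_t\}\,\u_t.\]
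Since $|\Delta_t|\le2L\delta_t$, dropping the indicator changes $\g_t$ by at most $L/T$. By Lemmas \ref{lem:smooth} and \ref{lem:levy}, Lemma~\ref{lem:base} applies with $\zeta=L/T$ and the surrogate $\ell_t=\E_{N_t}[f_t^{\delta_t}]$. As in the proof of Theorem~\ref{thm1}, it remains to show that the actual and ideal runs differ with probability at most $1/T$.

For $s\ne t$, let $E_{s,t}$ be the event that, in the ideal run, $|\Delta_t|\in I_s$, and moreover $s'\ge t$ or $|\Delta_s|\notin I_s$. Consider a third run, which is the ideal run with $\g_s$ replaced by zero. On $E_{s,t}$, it has the same $\x_t$ and $\Delta_t$ as the ideal run, because $\g_s$ either has not been used before round $t$ or is already zero. The third run does not depend on $N_s$, and its $|\Delta_t|$ lies in at most one of the $T^3$ possible windows. So, $\Pr(E_{s,t})\le T^{-3}$, and with probability at least $1-1/T$, none of these events occurs.

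In that case, we show by induction on $i$ that the two runs agree before round $i$, and that the marked rounds are exactly those $s$ with $s'<i$ and $|\Delta_s|\in I_s$. Suppose that the report of round $t$ arrives in round $i=t'$. Then, $t$ is unmarked. Any other unmarked round $s$ has $s'\ge i\ge t$ or $|\Delta_s|\notin I_s$, and so $|\Delta_t|\notin I_s$ because $E_{s,t}$ does not occur. Therefore, the report is matched with $t$ if $|\Delta_t|\in I_t$, and with no round otherwise. It contributes exactly $\g_t$, which completes the induction and the proof.

\end{document}
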